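# A Pigeonhole Proof of the Depth Bound for the Catline

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hubert and Rousseeuw showed that a catline has regression depth at least $\lceil n/3\rceil$ at any bivariate data set of size $n$, and at least $1/3$ at any bivariate distribution. We prove each bound in one paragraph by the pigeonhole principle. No distinction is made according to the position of the tilting point, and ties, zero residuals and the value of $n$ modulo 3 need no separate treatment. To be self-contained we also prove that a catline exists when no $x$-value occurs more than $\lfloor (n+1)/3\rfloor$ times, and at any distribution when ties in $x$ are broken at random. For $n\ge4$ observations with distinct $x$-values, the same count gives the breakdown value of the least favorable choice of catline.

*Keywords and phrases:* Breakdown value; Catline; Regression depth; Residual signs.

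*AMS classification numbers:* 62F35, 62J05

## 1 Introduction

Suppose that a line $y=bx+a$ is fitted to $n$ points in the plane. Its *regression depth* (Rousseeuw and Hubert 1999a) counts the points that must be deleted before the residuals have one strict sign to the left of some tilting point and the opposite sign to its right. Hubert and Rousseeuw (1998) split the data into a left, a middle and a right third $L,M,R$, and call a common bisector of $L\cup M$ and $M\cup R$ a *catline*. Their main result (Theorem 2 there) says that its depth is at least $\lceil n/3\rceil$, and at least $1/3$ in the population case.

Their proof asks which third contains the tilting point. If it lies in $L$, then $M\cup R$ is entirely on one side of it and supplies the required points. The other positions are described as analogous. For a tilting point in $M$, however, a further count is needed. It is written out by Bern and Eppstein (2002, Theorem 4 with $d=2$), who combine the two bisections and correct for their overlap, working with exact thirds. This is the closest earlier argument, and the simplest complete one we know. The existence of *some* deep fit was also studied by Rousseeuw and Hubert (1999b) in the plane, and proved in all dimensions by Amenta et al. (2000), Mizera (2002), and Schnider and Soberón (2023). The latter proofs use topological or Tverberg-type arguments and do not concern the catline.

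In this note we never locate the tilting point. We look at the points that remain instead of those that are deleted. They form two runs of constant sign, and if fewer than $n/3$ points were deleted, the longer run already violates one of the two bisections. The earlier argument is short too. What we gain is that its case distinction and its overlap count disappear, and that the rounding comes out exactly. Describing depth through sign changes of the ordered residuals is itself a familiar idea (see e.g. Kustosz et al. 2016).

Section 2 recalls regression depth, and Section 3 states the depth theorem. Section 4 treats existence, which the depth theorem does not use. Section 5 applies our count to the breakdown value. The proofs are collected in the Appendix, and rely on none of the results cited above.

## 2 Regression depth

Let $Z_n=\{(x_i,y_i);\ i=1,\dots,n\}\subset\mathbb R^2$, with repetitions allowed. We identify the line $y=bx+a$ with $\theta=(b,a)$, and write $r(x,y)=y-bx-a$ for the residual. For real $v$ put
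$$D_v^+=\{(x,y);\ (x-v)\,r(x,y)>0\},\qquad D_v^-=\{(x,y);\ (x-v)\,r(x,y)<0\}.$$

**Definition 1.** The line $\theta$ is a **nonfit** to a data set if, for some $v$, all observations lie in $D_v^+$ or all lie in $D_v^-$. The **regression depth** $rdepth(\theta,Z_n)$ is the minimal number of deletions from $Z_n$ after which $\theta$ is a nonfit.

When the observations are listed from left to right, the residuals of a nonfit thus consist of an initial run of one strict sign followed by a final run of the other. Either run may be empty.

**Definition 2.** The line $\theta$ is a nonfit to a measure on $\mathbb R^2$ if that measure is concentrated on one of the sets $D_v^\pm$. For a distribution $H$, the depth $rdepth(\theta,H)$ is the infimum of the deleted mass $1-H'(\mathbb R^2)$ over all measures $H'\le H$ to which $\theta$ is a nonfit.

## 3 The catline

Number the observations so that $x_1\le\dots\le x_n$. Hubert and Rousseeuw order ties by their $y$-values, but we allow any order. Throughout,
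$$m=\lfloor n/3\rfloor,\qquad k=\lceil n/3\rceil,\qquad l=n-m-k=\lfloor (n+1)/3\rfloor .$$
Note that $m\le l\le k\le m+1$. The groups $L$ and $R$ consist of the first $l$ and the last $l$ observations, and $M$ holds the others. Hence $L\cup M$ consists of the first $m+k$ observations and $M\cup R$ of the last $m+k$. A line bisects a set if each of its open halfplanes contains at most half of that set. Since $\lfloor (m+k)/2\rfloor=m$, their definition reads as follows.

**Definition 3.** The line $\theta$ is a **catline** of $Z_n$ if each of its two open halfplanes contains at most $m$ of the first $m+k$ observations, and at most $m$ of the last $m+k$ observations.

For $(X,Y)\sim H$ the role of the index $i$ is played by a *rank variable*. This is a random variable $U$, uniform on $(0,1)$, such that $X=g(U)$ for a nondecreasing function $g$. If the distribution function $G$ of $X$ is continuous, then $U=G(X)$ almost surely. Otherwise the choice of $U$ specifies how the atoms of $G$ are shared among the thirds.

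**Definition 4.** The line $\theta$ is a catline of $H$, relative to $U$, if with $r=r(X,Y)$ each of the events
$$\{U\le\tfrac23,\ r>0\},\quad \{U\le\tfrac23,\ r<0\},\quad \{U\ge\tfrac13,\ r>0\},\quad \{U\ge\tfrac13,\ r<0\}$$
has probability at most $1/3$.

This includes the population catline of Hubert and Rousseeuw (1998, formula (3.1)), for which all four probabilities equal $1/3$. It also allows the line itself to carry mass.

**Theorem 1** (Hubert and Rousseeuw). *(a) Every catline $\theta$ of any data set $Z_n\subset\mathbb R^2$ satisfies*
$$\lceil n/3\rceil\le rdepth(\theta,Z_n)\le n .$$
*(b) Every catline $\theta$ of any distribution $H$ on $\mathbb R^2$, relative to any rank variable, satisfies*
$$1/3\le rdepth(\theta,H)\le 1 .$$

**Example.** Take $x_i=i$ and $y_i=(i-4)(i-7)$ for $i=1,\dots,10$, so $m=3$ and $k=4$. The line $y=0$ is a catline, with residual signs
$$+\ +\ +\ \ 0\ -\ -\ \ 0\ +\ +\ + .$$
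After three deletions seven points remain, so a nonfit would have to start or end with four equal strict signs. But the first four remaining points always come from the first seven, where no sign occurs four times, and the same holds at the other end. Deleting observations 4 to 7 does produce a nonfit, so the depth is $4=\lceil 10/3\rceil$.

## 4 Existence

The ham sandwich theorem provides a common bisector of $L\cup M$ and $M\cup R$, but with many ties it may be vertical. For the points $(0,1),(0,2),(0,3),(0,4)$, in this order, Definition 3 requires both $a=2$ and $a=3$. An existence statement therefore needs a provision about ties.

We say that ties are *broken at random* if $U$ and $Y$ are conditionally independent given $X$. This is automatic for continuous $G$. It can be arranged for any $H$ by drawing $U$, putting $X=G^{-1}(U)$, and then drawing $Y$ from its conditional distribution given $X$.

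**Theorem 2.** *(a) If no $x$-value occurs more than $\lfloor (n+1)/3\rfloor$ times in $Z_n$, then $Z_n$ has a catline.*

*(b) If ties are broken at random, every distribution $H$ on $\mathbb R^2$ has a catline.*

The proof varies the slope until two medians meet. This is the usual idea behind the planar ham sandwich theorem, and it also underlies the algorithm of Hubert and Rousseeuw (1998, Section 4). Together, Theorems 1 and 2 recover the known bound on the maximal depth, with no condition on ties.

**Corollary 1.** *Every distribution on $\mathbb R^2$ admits a line of regression depth at least $1/3$, and every data set $Z_n\subset\mathbb R^2$ admits a line of regression depth at least $\lceil n/3\rceil$.*

## 5 Breakdown value

A data set may have several catlines, and we consider the least favorable one. Say that the slope *breaks down* under $j$ replacements if it is unbounded over all catlines of all data sets obtained by replacing $j$ observations of $Z_n$ by arbitrary points. Its breakdown value is the smallest such $j$ divided by $n$. The intercept is treated in the same way.

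**Theorem 3.** *If $n\ge4$ and the $x_i$ are distinct, the slope and the intercept both have breakdown value $(n-2\lfloor n/3\rfloor-1)/n$ in this sense.*

In particular, this value is a lower bound for any rule that selects one of the catlines. The result corresponds to Theorem 8 of Hubert and Rousseeuw (1998), with $n/3$ rounded down. It was obtained there by a separate analysis of sign patterns, whereas here it follows from the count that proves Theorem 1. For the general connection between depth and breakdown, see Mizera (2002).

## 6 Appendix: Proofs

**Proof of Theorem 1:** The upper bounds hold because we may delete everything.

(a) Delete at most $k-1$ observations. At least $n-k+1\ge 2m+1$ remain. The first $m+1$ of them are among the first $m+k$ observations of $Z_n$, and the last $m+1$ are among the last $m+k$. By Definition 3,
$$\text{neither the first } m+1 \text{ nor the last } m+1 \text{ remaining points lie in one open halfplane of } \theta. \tag{6.1}$$
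If $\theta$ were now a nonfit, the longer of its two runs would have at least $m+1$ points, contradicting (6.1).

(b) Suppose that the depth is below $1/3$. Then for some $v$ and some sign, the event $E=\{(X,Y)\in D_v^\pm\}$ has $P(E)>2/3$. The heavier of $E\cap\{X<v\}$ and $E\cap\{X>v\}$, by symmetry the first, has probability above $1/3$. So does $E\cap\{U\le 2/3\}$, because $P(E^c)<1/3$. Since $X$ is a nondecreasing function of $U$, one of the events $\{X<v\}$ and $\{U\le2/3\}$ contains the other. Therefore
$$P\big(E\cap\{X<v\}\cap\{U\le 2/3\}\big)>1/3 .$$
On this event $r$ has a constant strict sign, contradicting Definition 4. $\square$

**Proof of Theorem 2:** (a) Let $A(b)$ and $B(b)$ be the $(m+1)$-th smallest value of $y_i-bx_i$ in $L\cup M$ and in $M\cup R$, respectively. Both are continuous in $b$. The map $i\mapsto i+l$ matches $L\cup M$ with $M\cup R$, and $x_i<x_{i+l}$ by assumption. For large positive $b$ we thus have $y_i-bx_i>y_{i+l}-bx_{i+l}$ for all $i\le m+k$, so $A(b)>B(b)$. For large negative $b$ these inequalities are reversed. Hence $A(b)=B(b)=:a$ for some $b$. Each of the two sets has at most $m$ points strictly below the line $(b,a)$, and at most $k-1\le m$ points strictly above it.

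(b) Define two measures of total mass $2/3$ by
$$\lambda(S)=P\big((X,Y)\in S,\ U\le\tfrac23\big),\qquad \rho(S)=P\big((X,Y)\in S,\ U\ge\tfrac13\big).$$
Let $I(b)$ and $J(b)$ be the nonempty compact intervals of medians of $y-bx$ under $\lambda$ and $\rho$. Then $(b,a)$ is a catline iff $a\in I(b)\cap J(b)$. Suppose that these intervals are disjoint for every $b$. The interval $I(b)$ lies to the left of $J(b)$ iff some $a$ satisfies
$$\lambda(y<bx+a)>1/3\quad\text{and}\quad\rho(y>bx+a)>1/3. \tag{6.2}$$
By Fatou's lemma such slopes $b$ form an open set, and so do the slopes for which $I(b)$ lies to the right of $J(b)$. As $\mathbb R$ is connected, one of these two sets is all of $\mathbb R$. Replacing $Y$ by $-Y$ if necessary, we may assume that (6.2) has a solution $a$ for every $b$.

For a contradiction it suffices to find one line $(b,a_0)$ with
$$\lambda(r<0)\le1/3\quad\text{and}\quad\rho(r>0)\le1/3, \tag{6.3}$$
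since at this slope (6.2) would force both $a>a_0$ and $a<a_0$. We take lines through a fixed point $(c,d)$. As $b\to+\infty$,
$$\lambda(x<c,\ r<0)\to0\quad\text{and}\quad\rho(x>c,\ r>0)\to0. \tag{6.4}$$

If $g$ is not constant on $(1/3,2/3)$, choose $c$ strictly between two of its values there, and any $d$. Then $\lambda(x\ge c)<1/3$ and $\rho(x\le c)<1/3$, so (6.4) gives (6.3) for large $b$.

If $g$ equals a constant $c$ on $(1/3,2/3)$, let $d$ be a median of $Y$ given $X=c$, and put $p=\lambda(x<c)$. Now $\lambda(x>c)=0$, and random tie-breaking gives
$$\lambda(x=c,\ r<0)\le\tfrac12\lambda(x=c)=\tfrac13-\tfrac p2 .$$
Moreover $\lambda(x<c,\ r<0)\le p/2$ for large $b$, by (6.4) if $p>0$ and trivially if $p=0$. This yields the first inequality of (6.3). The second follows in the same way from $\rho(x<c)=0$. $\square$

**Proof of Corollary 1:** For distributions, combine Theorems 2(b) and 1(b). For a data set, take a line of depth at least $1/3$ at its empirical distribution. If deleting $j$ observations makes this line a nonfit, then $j/n\ge1/3$, so $j\ge\lceil n/3\rceil$. $\square$

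**Proof of Theorem 3:** Replace at most $n-2m-2$ observations, and let $(b,a)$ be a catline of the new data set. Since $n-2m-2\le k-1$, we may delete the new points and apply (6.1). The line therefore meets the convex hull of the first $m+1$ remaining points, and that of the last $m+1$. At least $2m+2$ points remain, so these two groups are disjoint. The line thus contains two points of the convex hull of $Z_n$ whose $x$-coordinates differ by at least $\delta=\min_i(x_{i+1}-x_i)>0$. Hence
$$|b|\le(\max_i y_i-\min_i y_i)/\delta\qquad\text{and}\qquad |a|\le\max_i|y_i|+|b|\max_i|x_i| .$$

Conversely, $n\ge4$ implies $n\ge2m+2$, so we can keep $2m+1$ consecutive observations whose middle one $(x_0,y_0)$ has $x_0\ne0$. Any sufficiently steep line through $(x_0,y_0)$ has exactly $m$ of them in each open halfplane. Moving the other $n-2m-1$ observations onto this line makes it a catline. As $b\to\infty$, also $|a|=|y_0-bx_0|\to\infty$. $\square$
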